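# Understanding the Training and Margins of Very Deep Quantum Neural Networks with a Log-Determinant Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Margins predict the test performance of quantum neural networks (QNNs) in experiments, but existing margin bounds grow with the size of the model and do not identify the classifier that training produces. We identify this classifier for very deep, randomly initialized universal circuits with an equal-rank projective readout, trained by stochastic coordinate descent with finite-shot gradients rounded to one bit. For every smooth, Lipschitz, convex loss, the predictions approach those of the unique measurement that minimizes the training loss plus a log-determinant barrier. The step size sets the barrier weight $\lambda$. The Hilbert space dimension $N$ must exceed a polynomial in the dimension spanned by the data, in $1/\lambda$, and in the inverse accuracy. The required depth and number of steps are polynomial in $N$ and the mixing length of the ansatz, and hence exponential in the number of qubits. In this regime, the expected margin distributions on $m$ training examples and on test data agree up to a shift of order $1/(\lambda m)$ and the chosen accuracy, with no term for the number of qubits or parameters. Random labels show that a shift of this order is necessary when $\lambda m\ge1$. For two classes and the linear loss, the network learns an explicit smoothed Helstrom measurement.

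## 1 Introduction

A trained QNN may predict well on new data even though the same circuit can memorize random labels (Gil-Fuster et al., 2024). Bounds based on the number of parameters (Caro et al., 2022) assign the same guarantee to both outcomes. To explain the difference, one needs to know more about the hypothesis that training returns.

Hur and Park (2024) showed experimentally that the margin distribution separates the two outcomes, and supported this with a margin bound. Their complexity term contains the $(2,1)$-norm radius of the set of accessible unitaries, which is of order $N=2^n$ for a deep universal circuit on $n$ qubits. They also showed that the margin mean is at most the trace distance between the class ensembles. They left open the analysis of the particular hypothesis selected by a learning algorithm.

Later bounds cover trainable encodings (Ryu et al., 2026) and norms of learned parameters (Rodriguez-Grasa et al., 2026). Stability analyses of stochastic gradient descent, following Hardt et al. (2016), give bounds that grow with the number of parameters and steps (Yang et al., 2025; Zhu et al., 2025). Kempkes et al. (2026) study deep circuits through the local effect of adding one example. Bounds that depend only on the data (Banchi et al., 2021) apply to all circuits, but become vacuous when the states are nearly orthogonal.

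On the optimization side, overparameterization is known to simplify the loss landscape (Larocca et al., 2023). Trained models have been described in the lazy regime, where the tangent kernel stays nearly constant (Liu et al., 2023; Girardi and De Palma, 2025). Closest to our work, You et al. (2023) showed that deep circuits follow a nonlinear double-bracket flow (Brockett, 1991). They proved that it differs from kernel regression, and obtained fast convergence when the readout is suitably rescaled. Updates along random Pauli directions were studied for state preparation by Magann et al. (2023).

In this work, we solve the nonlinear dynamics in the presence of sampling noise. Our starting point is an exact identity: the average effect of this noise on the measurement is the gradient of a log-determinant barrier, in the geometry that the circuit imposes on the loss. Training a nonconvex circuit therefore solves a strongly convex problem. The principle that noise can expose convexity is familiar from mean-field theories of classical networks (Mei et al., 2018; Chizat, 2022; Nitanda et al., 2022). Here it operates on noncommuting measurement operators.

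Our results concern the one-bit training rule of Section 2.1, smooth Lipschitz convex losses, and equal-rank projective readouts. They require $N$ to be polynomially larger than the dimension spanned by the data, the inverse barrier weight, and the inverse accuracy. The depth and training time are exponential in $n$. Within this regime, our contributions are:

- **The trained network.** We prove global convergence for multiclass classification and identify the limit as the solution of an explicit convex program (Theorem 2.1). No linearization of the network is used.
- **A margin bound without a complexity term.** In expectation, the training margin distribution determines the test margin distribution up to a shift of order $1/(\lambda m)$ and the chosen accuracy (Theorem 3.1). If a measurement acting on $d$ dimensions separates $k$ classes with margin $\gamma$, a suitable loss and step size give test error $O(kd/(\gamma^2m))$ (Theorem 3.2).
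- **A formula for the margin mean.** For two classes and the linear loss, the margin mean approaches a smoothed trace distance (Theorem 4.1). The same network memorizes random labels on orthogonal states with margin of order $1/(1+\lambda m)$.

## 2 Training Deep Quantum Neural Networks

### 2.1 Multiclass Classification and Stochastic Training

Let $S=\{(\rho_i,y_i)\}_{i=1}^m$ consist of $n$-qubit states and labels in $[k]$, where $k\ge2$. The readout is a projective measurement $\{E_j\}_{j=1}^k$ whose projectors all have rank $N/k$, such as a measurement of $\log_2k$ qubits. The network outputs
$$h_\theta(\rho)_j=\operatorname{Tr}(P_j\rho),\qquad P_j=U(\theta)^\dagger E_jU(\theta).$$
For any positive operator-valued measure (POVM) $X=(X_1,\dots,X_k)$, we likewise write $h_X(\rho)_j=\operatorname{Tr}(X_j\rho)$.

**Circuit.** The circuit repeats a layer $n_L$ times. A layer contains arbitrary fixed gates and $q$ rotations $e^{-\mathrm i\theta_s\sigma_s/2}$, where each $\sigma_s$ is a non-identity Pauli string. All $p=qn_L$ angles are trainable. The angle vectors of the layers are initialized independently from a common distribution.

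For one randomly initialized layer $W$, let $\mathcal G(Z)=\mathbb E[(W^\dagger)^{\otimes2}ZW^{\otimes2}]$, and let $\mathcal G_{\rm Haar}$ be the corresponding Haar average. We assume a finite *mixing length* $b\ge1$, meaning that
$$\|\mathcal G^b(Z)-\mathcal G_{\rm Haar}(Z)\|_2\le\tfrac12\|Z\|_2\quad\text{for all }Z,$$
where $\|\cdot\|_2$ is the Frobenius norm. This holds for uniformly random angles whenever the layer consists of rotations whose generators generate $\mathfrak{su}(N)$ (Appendix A.2). For brickwork layers of Haar-initialized two-qubit gates, $b$ is at most polynomial in $n$ (Brandão et al., 2016; Haferkamp, 2022).

**Loss.** The loss $\ell(v,y)$ is convex and differentiable in $v$. On the probability simplex, its gradient has Euclidean norm at most $1$ and is $\beta$-Lipschitz, with $\beta\ge1$. Examples are the linear loss $1-v_y$, the square loss $\frac14\|v-e_y\|_2^2$, and the smoothed cross-entropy $-\beta^{-1}\ln(\beta^{-1}+v_y)$. We write
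$$\hat L(X)=\frac1m\sum_{i=1}^m\ell(h_X(\rho_i),y_i).$$

**Training.** We use a finite-shot parameter-shift estimate (Sweke et al., 2020) with unbiased rounding to one bit (Alistarh et al., 2017). Each step, with step size $\eta$, proceeds as follows.

1. Draw a coordinate $s\in[p]$, an example $i\in[m]$, and a sign $\varsigma$, independently and uniformly.
2. Let $\hat v$ be the outcome frequencies from $\nu$ shots of the circuit on $\rho_i$.
3. Take one further shot with $\theta_s$ shifted by $\varsigma\pi/2$, obtaining an outcome $j$.
4. Draw $\xi\in\{\pm1\}$ with mean $\varsigma\,\partial_j\ell(\hat v,y_i)$, and replace $\theta_s$ by $\theta_s-\eta\xi$.

The network after $T$ steps is denoted by $h_T$. Training states may be prepared repeatedly, so $m$ counts examples and not copies.

### 2.2 The Measurement Selected by Training

Let $H_s=B_s^\dagger\sigma_sB_s$, where $B_s$ is the part of the circuit preceding rotation $s$. Increasing $\theta_s$ by $a$ replaces $U$ with $Ue^{-\mathrm iaH_s/2}$. Since $H_s^2=I$,
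$$P_j\longmapsto P_j+\frac{\sin a}{2}\,\mathrm i[H_s,P_j]+\sin^2\!\Big(\frac a2\Big)(H_sP_jH_s-P_j).\tag{1}$$
In a deep circuit, the generators $H_s$ are nearly isotropic. On average, the commutator then follows the loss gradient, while the last term pulls $P_j$ towards $I/k$.

Fix a subspace $\mathcal V$ containing the supports of the training states, with projector $\Pi$. The compressions $X_j=\Pi P_j\Pi$ form a POVM on $\mathcal V$. For a tuple $Z$ of Hermitian matrices, define
$$\mathcal K_X(Z)_j=\sum_{l=1}^k\big[X_j(Z_j-Z_l)X_l+X_l(Z_j-Z_l)X_j\big].\tag{2}$$
Up to errors bounded in Appendix A.3, the mean change of $X_j$ in one step is
$$-\tau\big[\mathcal K_X(\nabla\hat L(X))_j+2\lambda(kX_j-I)\big],\qquad \lambda=\frac Nk\tan\frac\eta2,\quad \tau=\frac{N\sin\eta}{4(N^2-1)}.\tag{3}$$

Now consider the barrier $\Omega(X)=-\sum_j\ln\det(kX_j)$, whose gradient has components $-X_j^{-1}$. Because $X_j(X_l^{-1}-X_j^{-1})X_l=X_j-X_l$, we have
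$$\mathcal K_X(\nabla\Omega(X))_j=2(kX_j-I).\tag{4}$$
The two terms in (3) therefore combine into $-\tau\mathcal K_X(\nabla(\hat L+\lambda\Omega))$. This leads to the convex program
$$X^S=\operatorname*{arg\,min}_{X\text{ a POVM}}\Big\{\hat L(X)-\lambda\sum_{j=1}^k\ln\det(kX_j)\Big\}.\tag{5}$$
Its solution is unique and equals $I/k$ outside the span of the data (Lemma A.3).

**Theorem 2.1.** *There is an absolute constant $C$ such that the following holds in the setting of Section 2.1. Let $r\ge1$, $\lambda\in(0,1/k]$, $\epsilon\in(0,1)$, and $\Gamma\ge\ln(16r/(\lambda\epsilon))$. Suppose that*
$$N\ge\frac{Ck\beta^2r^2\Gamma}{\lambda^5\epsilon^3},\qquad n_L\ge bN^{10},\qquad \nu\ge\frac{C\beta^2}{\lambda^4\epsilon^2},\tag{6}$$
*and train with*
$$\eta=2\arctan\frac{k\lambda}{N},\qquad T=\Big\lceil\frac{50N^2\Gamma}{k\lambda^3}\Big\rceil.\tag{7}$$
*Fix any training set $S$ and any subspace $\mathcal V$ of dimension at most $r$ that contains the supports of its states. With probability at least $1-\epsilon$ over initialization and training,*
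$$\|h_T(\rho)-h_{X^S}(\rho)\|_2\le\epsilon\quad\text{for every state $\rho$ supported on }\mathcal V.$$
*For the square loss, $\nu=1$ suffices. For the linear loss, step 2 can be omitted.*

The subspace can include a test state, so the theorem describes predictions on unseen data. Neither the ansatz nor its number of parameters appears in (5).

The barrier is the one used by interior-point methods (Boyd and Vandenberghe, 2004), so the step size selects a point on the central path of the optimal measurement problem. It also has a probabilistic meaning: compressions of Haar-random projective measurements have density proportional to a power of $\prod_j\det X_j$ (Collins, 2005; Heinosaari et al., 2020). The proof of Theorem 2.1 is in Appendices A.1–A.4.

## 3 Margin Bound for Trained Networks

From now on, $S$ is drawn i.i.d. from a distribution $\mathcal D$, and (6) and (7) hold. We assume that the supports of $m+1$ draws almost surely span at most $r$ dimensions. For pure states, $r=m+1$ is always valid. For arbitrary mixed states on $n_0$ qubits padded with ancillas in $|0\rangle$, one may take $r=2^{n_0}$.

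### 3.1 Training and Test Margin Distributions

The margin of an output is $\mathcal M(v,y)=v_y-\max_{j\ne y}v_j$. For real $\gamma$, let
$$R_\gamma(h)=\Pr_{(\rho,y)\sim\mathcal D}[\mathcal M(h(\rho),y)\le\gamma],$$
and let $\hat R_\gamma(h)$ be the corresponding fraction of the training set. The test error is $R=R_0$, with ties counted as errors.

The objective in (5) is $\lambda$-strongly convex in every dimension. By the stability argument of Bousquet and Elisseeff (2002), replacing one example changes its predictions by at most $2/(\lambda m)$. Theorem 2.1 transfers this property to the circuit.

**Theorem 3.1.** *Under the assumptions of this section, let $\gamma_0=3/(\lambda m)+3\epsilon$. For every real $\gamma$,*
$$\mathbb E\,\hat R_{\gamma-\gamma_0}(h_T)-2\epsilon\;\le\;\mathbb E\,R_\gamma(h_T)\;\le\;\mathbb E\,\hat R_{\gamma+\gamma_0}(h_T)+2\epsilon.\tag{8}$$
*Expectations are over the sample, initialization, and training. In particular, $\mathbb E\,R(h_T)\le\mathbb E\,\hat R_{\gamma_0}(h_T)+2\epsilon$.*

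An example can raise its own margin by about $1/(\lambda m)$. Any larger margin must be supported by the rest of the sample, and so carries over to test data. There is also a version that holds with high probability.

**Corollary 3.1.1.** *Fix $\gamma>0$ and $\delta\in(0,1/3)$, and suppose in addition that $\epsilon\le\min\{\gamma/5,\delta/\sqrt m\}$. With probability at least $1-3\delta$,*
$$R(h_T)\le\hat R_\gamma(h_T)+O\left(\frac{\ln(em)\ln(e/\delta)}{\gamma\lambda m}+\sqrt{\frac{\ln(e/\delta)}m}\right).\tag{9}$$

For the same circuits, the complexity term of Hur and Park (2024) is $\tilde O(nN\sqrt{k/m}/\gamma)$. Their bound holds for all parameter values, whereas (9) uses the training algorithm.

### 3.2 Learning Rates without Parameter Counts

We next show that training also finds good margins when they exist. A POVM $M$ has *active dimension at most $d$* if there is a projector $Q$ of rank at least $N-d$ with $M_j\succeq Q/k$ for all $j$. Such a measurement is arbitrary on a subspace of dimension at most $d$ and guesses uniformly elsewhere. The learner does not know this subspace, and the data need not lie in it. Write $L(h)=\mathbb E_{\mathcal D}\,\ell(h(\rho),y)$.

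**Theorem 3.2.** *Under the assumptions of this section, let $M$ be a POVM of active dimension at most $d$.*

*(a) For every loss allowed in Section 2.1,*
$$\mathbb E\,L(h_T)\le L(h_M)+\lambda kd+\frac2{\lambda m}+3\epsilon.$$

*(b) Suppose that $\mathcal M(h_M(\rho),y)\ge\gamma>0$ almost surely. Let $m\ge k$, $\lambda=1/m$, and $\epsilon\le\gamma/3$. Use the loss $\ell(v,y)=\frac14\operatorname{dist}(v,\mathcal C_y)^2$, where $\mathcal C_y$ is the set of probability vectors with margin at least $\gamma$ for label $y$. Then*
$$\mathbb E\,R(h_T)\le\frac{128\,kd}{\gamma^2m}+\epsilon.$$

For fixed $k$ and $\gamma$, and $m\ge d\ge2$, no learner improves on the order $d/m$ in the worst case. Indeed, $d$ orthogonal states can be labelled arbitrarily with margin one, so the lower bound of Haussler et al. (1994) applies.

As an example, consider phase recognition with pure states $\psi_J$ indexed by a subset of $[0,1]^2$. Assume that $\|\psi_J-\psi_{J'}\|_2=O(\sqrt n\,\|J-J'\|_2)$, and that some POVM $M$ separates the phases with margin $\gamma$. A $\gamma/12$-net spans a subspace of dimension $O(n/\gamma^2)$, with projector $\Pi_0$. Replacing $M_j$ by $\Pi_0M_j\Pi_0+(I-\Pi_0)/k$ changes each output by at most $\gamma/4$. Part (b), applied with margin $\gamma/2$, gives test error $O(kn/(\gamma^4m))+\epsilon$, although the circuit has exponentially many parameters.

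## 4 Margins and Quantum State Discrimination

For two classes, use labels $y=\pm1$ and put $\Delta=m^{-1}\sum_iy_i\rho_i$. The margin mean of a POVM on the training set is $\operatorname{Tr}(O\Delta)$, where $O=X_+-X_-$. Its maximum is the trace distance $\|\Delta\|_1$, attained by the Helstrom observable $\operatorname{sign}\Delta$. For the linear loss, (5) can be solved exactly.

**Theorem 4.1.** *Under the assumptions of Section 3, let $k=2$ and $\ell(v,y)=1-v_y$. Then*
$$X^S_+-X^S_-=\Delta\Big(2\lambda I+\sqrt{\Delta^2+4\lambda^2I}\Big)^{-1}.\tag{10}$$
*With probability at least $1-\epsilon$, the training margin mean of $h_T$ is within $2\epsilon$ of*
$$D_\lambda(\Delta)=\operatorname{Tr}\Big(\sqrt{\Delta^2+4\lambda^2I}-2\lambda I\Big).\tag{11}$$
*The expected test margin is within $3/(\lambda m)+4\epsilon$ of $\mathbb E\,D_\lambda(\Delta)$.*

The observable (10) is close to $\operatorname{sign}\Delta$ on eigenvalues much larger than $\lambda$ in magnitude, and close to $\Delta/(4\lambda)$ on much smaller ones. It therefore interpolates between the Helstrom measurement and a fidelity-kernel classifier, the two classifiers considered for trainable embeddings by Lloyd et al. (2020). A different, entropic smoothing of the Helstrom measurement appears in Liu and Wilde (2026).

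For comparing embeddings, the relevant quantity is $D_\lambda$. It satisfies
$$\|\Delta\|_1-2\lambda\operatorname{rank}\Delta\;\le\;D_\lambda(\Delta)\;\le\;\min\Big\{\|\Delta\|_1,\frac{\|\Delta\|_2^2}{4\lambda}\Big\}.$$
When $\lambda m$ is large, trace distance concentrated in far fewer than $1/\lambda$ directions becomes test margin. An embedding that makes all training states orthogonal has $\|\Delta\|_1=1$, but only $D_\lambda\le1/(4\lambda m)$.

**Corollary 4.1.1.** *In the setting of Theorem 4.1, take $r=m+1$. Let $\rho$ be a uniformly random computational basis state and $y$ an independent fair sign. With probability at least $1-2\epsilon$, every training margin of $h_T$ is at least*
$$\frac1{1+4\lambda m}-2\epsilon,$$
*while $R(h_T)\ge1/2$.*

For small $\epsilon$, the network thus fits all the random labels. When $\lambda m\ge1$, the term $3/(\lambda m)$ in Theorem 3.1 cannot be replaced by $1/(6\lambda m)$. The proofs for Sections 3 and 4 are in Appendices A.5 and A.6.

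## 5 Discussion

We have shown that a very deep QNN, trained with one-bit stochastic updates in the regime (6)–(7), solves a barrier-regularized measurement problem. The barrier limits the influence of each example. This explains how the network can fit random labels while its margin distribution remains informative about test performance.

The regime is an idealized one. The number of steps grows as $N^2$, and the required depth is so large that most angles are never updated, although the measurement can change by order one. We have not optimized the exponents. The results do not cover polynomial-size architectures such as quantum convolutional networks, and they do not remove barren plateaus.

Several questions remain. Depth enters the proof only through isotropy of the generators, so it would be useful to find an analogue of (4) for circuits with small dynamical Lie algebras. For noiseless gradient descent, the barrier is absent and our argument gives no convergence rate. Finally, mixed inputs are covered, but noise inside the circuit would require a different description of the dynamics.

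## A Appendix

### A.1 Established Tools and the Convex Program

For tuples of Hermitian matrices, let $\langle Z,Z'\rangle=\sum_j\operatorname{Tr}(Z_jZ_j')$, with associated norm $\|Z\|$. The spectral norm of a matrix is $\|\cdot\|_\sigma$. Since $\|\rho\|_2\le1$, any POVMs $X,Y$ satisfy
$$\|h_X(\rho)-h_Y(\rho)\|_2\le\|X-Y\|,\qquad\|\nabla\hat L(X)\|\le1,\qquad\|\nabla\hat L(X)-\nabla\hat L(Y)\|\le\beta\|X-Y\|.$$
The margin $\mathcal M(\cdot,y)$ is $\sqrt2$-Lipschitz.

Suppose that $f$ is $\lambda$-strongly convex on a relatively open convex set, with minimizer $x^*$ and gradient $g$ within that set. We use the standard inequalities
$$\frac\lambda2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac{\|g(x)\|^2}{2\lambda},\qquad\lambda\|x-x'\|\le\|g(x)-g(x')\|.\tag{12}$$
We also use two known results without proof.

**Lemma A.1** (Doob's inequalities). *A square-integrable martingale $(V_t)_{t\le T}$ in a Euclidean space satisfies $\mathbb E\max_t\|V_t\|^2\le4\,\mathbb E\|V_T\|^2$ and $\Pr[\max_t\|V_t\|\ge x]\le\mathbb E\|V_T\|^2/x^2$.*

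**Lemma A.2** (Bousquet et al., 2020). *Consider a deterministic learning rule and a loss in $[0,1]$. Suppose that replacing one of $m$ i.i.d. examples changes the loss at every point by at most $a$. With probability at least $1-\delta$, the true and empirical losses differ by*
$$O\big(a\ln(em)\ln(e/\delta)+\sqrt{\ln(e/\delta)/m}\big).$$

The next two lemmas describe the objective $F=\hat L+\lambda\Omega$ and the operator $\mathcal K_X$.

**Lemma A.3.** *On positive definite POVMs, $\Omega\ge0$ and $F$ is $\lambda$-strongly convex. The minimizer $X^S$ exists, is unique, and is positive definite. It is the direct sum of the minimizer of the same program on $\mathcal V$ and the uniform POVM $I/k$ on $\mathcal V^\perp$.*

*Proof.* The inequality $-\ln x\ge1-x$ gives $\Omega(X)\ge\sum_j\operatorname{Tr}(I-kX_j)=0$, with equality only at the uniform POVM. Since $X_j\preceq I$, the second derivative of $\Omega$ in direction $Z$ is
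$$\sum_j\operatorname{Tr}(X_j^{-1}Z_jX_j^{-1}Z_j)\ge\|Z\|^2.$$
The barrier diverges at the boundary of the compact set of POVMs, so there is a unique interior minimizer. Conjugation by $2\Pi-I$ preserves $F$, so this minimizer is block diagonal. On block diagonal POVMs the objective splits, and the block $\mathcal V^\perp$ contributes only the barrier. ∎

**Lemma A.4.** *Let $X,Y$ be POVMs.*

*(a) The operator $\mathcal K_X$ is self-adjoint, satisfies $0\preceq\mathcal K_X\preceq4$, and annihilates constant tuples. In particular, $\sum_j\mathcal K_X(Z)_j=0$.*

*(b) If $X_j\succeq\alpha I$ for all $j$ and $\sum_jZ_j=0$, then $\langle Z,\mathcal K_X(Z)\rangle\ge\alpha\|Z\|^2$.*

*(c) If $\|G\|\le1$, then $\mathcal K_X(G)_j=X_jJ_j+J_j^\dagger X_j$ with $\|J_j\|_\sigma\le2$. Moreover, $\|\mathcal K_X(G)-\mathcal K_Y(G)\|\le6\|X-Y\|$.*

*Proof.* Symmetrizing (2) in $j$ and $l$ gives
$$\langle Z',\mathcal K_X(Z)\rangle=\sum_{j,l}\operatorname{Re}\operatorname{Tr}\big[(Z_j'-Z_l')X_j(Z_j-Z_l)X_l\big].$$
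This form is symmetric and vanishes on constant tuples. At $Z'=Z$ it equals
$$\sum_{j,l}\big\|X_j^{1/2}(Z_j-Z_l)X_l^{1/2}\big\|_2^2\le4\sum_j\operatorname{Tr}(X_jZ_j^2)\le4\|Z\|^2,$$
which proves (a).

In (b), the form is at least $\alpha\sum_l\operatorname{Tr}[X_l\sum_j(Z_j-Z_l)^2]$. Now use $\sum_j(Z_j-Z_l)^2=\sum_jZ_j^2+kZ_l^2$ and $\sum_lX_l=I$.

For (c), take $J_j=G_j-\sum_lG_lX_l$. The norm bound follows from
$$\Big\|\sum_lG_lX_l\Big\|_\sigma\le\Big\|\sum_lG_l^2\Big\|_\sigma^{1/2}\Big\|\sum_lX_l^2\Big\|_\sigma^{1/2}\le1.$$
Define $J'_j$ in the same way from $Y$, and put $\Xi=\sum_lG_l(Y_l-X_l)$. Then $\|\Xi\|_2\le\|X-Y\|$ and
$$X_jJ_j-Y_jJ_j'=(X_j-Y_j)J_j+Y_j\Xi.$$
Since $\sum_j\|Y_j\Xi\|_2^2\le\|\Xi\|_2^2$, this tuple has norm at most $3\|X-Y\|$. Adding its adjoint proves (c). ∎

### A.2 Isotropy of Deep Circuits

The map $\mathcal G_{\rm Haar}$ is the orthogonal projection onto the span of $I$ and $\mathrm{SWAP}$. For a traceless Hermitian $H$ with $H^2=I$,
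$$\mathcal G_{\rm Haar}(H\otimes H)=\mathcal T:=\frac{N\,\mathrm{SWAP}-I}{N^2-1},\qquad\|H\otimes H-\mathcal T\|_2\le N.$$
Write $\operatorname{Ad}_W(Z)=(W^\dagger)^{\otimes2}ZW^{\otimes2}$.

We first verify that $b$ is finite for a layer of uniformly initialized rotations generating $\mathfrak{su}(N)$. If $\|\mathcal G(Z)\|_2=\|Z\|_2$, strict convexity and continuity force $\operatorname{Ad}_W(Z)$ to be the same for all angles. At zero angles it equals $Z$. Thus $Z$ is invariant under every rotation, and hence under $SU(N)$. It follows that $\mathcal G$ is a strict contraction on the kernel of $\mathcal G_{\rm Haar}$.

The departure from isotropy is measured by
$$\mathcal E(\theta)=\frac1p\sum_{s=1}^pH_s(\theta)\otimes H_s(\theta)-\mathcal T.$$

**Lemma A.5.** *Suppose that $n_L\ge b$. There is a function $\kappa$ of the initialization $\theta^0$, with $\mathbb E\kappa\le8N\sqrt{b/n_L}$, such that for every $\theta$,*
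$$\|\mathcal E(\theta)\|_2\le\kappa\,(1+2\|\theta-\theta^0\|_1).$$

*Proof.* Order the rotations by their position in the circuit, and set
$$\kappa=\frac1p\max_{u\le p}\Big\|\sum_{s\le u}\big(H_s(\theta^0)^{\otimes2}-\mathcal T\big)\Big\|_2.$$
Put $V_s=B_s(\theta^0)^\dagger B_s(\theta)$. Then $H_s(\theta)=V_s^\dagger H_s(\theta^0)V_s$, and
$$V_{s+1}=B_s(\theta^0)^\dagger e^{-\mathrm i(\theta_s-\theta_s^0)\sigma_s/2}B_s(\theta).$$
Hence $\|V_{s+1}-V_s\|_\sigma\le|\theta_s-\theta_s^0|/2$. The isometries $\operatorname{Ad}_{V_s}$ and $\operatorname{Ad}_{V_{s+1}}$ therefore differ in norm by at most $2|\theta_s-\theta_s^0|$. They all fix $\mathcal T$, so summation by parts gives the bound on $\mathcal E(\theta)$.

To estimate $\kappa$, let $W_a$ be the initial unitary of layer $a$. Let $K_a$ be the sum of $H_s(\theta^0)^{\otimes2}-\mathcal T$ over that layer. Then
$$K_a=\operatorname{Ad}_{W_1}\cdots\operatorname{Ad}_{W_{a-1}}(\tilde K_a),$$
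where $\tilde K_a$ depends only on layer $a$, lies in the kernel of $\mathcal G_{\rm Haar}$, and has norm at most $qN$. Let $\mathcal F_a$ be generated by the angles of the first $a$ layers. For $a'>a$, independence and mixing give
$$\|\mathbb E[K_{a'}\mid\mathcal F_a]\|_2\le qN\,2^{-\lfloor(a'-a-1)/b\rfloor}.$$
Thus $\Psi_a=\sum_{a'>a}\mathbb E[K_{a'}\mid\mathcal F_a]$ has norm at most $2bqN$. For $K=\sum_aK_a$, we obtain
$$\mathbb E\|K\|_2^2=\sum_a\mathbb E\big[\|K_a\|_2^2+2\operatorname{Tr}(K_a\Psi_a)\big]\le5bn_Lq^2N^2.$$
The sum over the first $a$ layers equals $\mathbb E[K\mid\mathcal F_a]-\Psi_a$, and a partial layer adds at most $qN$. Lemma A.1 now gives
$$p\,\mathbb E\kappa\le qN\big(2\sqrt{5bn_L}+2b+1\big)\le8qN\sqrt{bn_L}.\qquad∎$$

### A.3 One Step of Training

Condition on the current angles. Let $a_i=\mathbb E\nabla\ell(\hat v,y_i)$, where the expectation is over step 2 on example $i$, and define $G_j=m^{-1}\sum_i(a_i)_j\rho_i$. Empirical frequencies have mean squared Euclidean error at most $1/\nu$. Therefore
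$$\|G\|\le1,\qquad\|G-\nabla\hat L(X)\|\le\beta/\sqrt\nu.\tag{13}$$
For the linear and square losses, the gradient is affine and $G=\nabla\hat L(X)$ exactly.

By (7), $\sin\eta=2k\lambda N/(N^2+k^2\lambda^2)$. Together with $k\lambda\le1$, this gives
$$\eta\le\frac{2k\lambda}N\le\frac2N,\qquad\frac{k\lambda}{2N^2}\le\tau\le\frac1{N^2}.\tag{14}$$

**Lemma A.6.** *Suppose that $\|\mathcal E(\theta)\|_2\le\chi\le1/N$. After one step, the compressed POVM is*
$$X_j^+=X_j-\tau\big[\mathcal K_X(G)_j+2\lambda(kX_j-I)\big]+\zeta_j,$$
*where $\sum_j\zeta_j=0$ and*
$$\|\mathbb E\zeta\|\le2\eta\chi,\qquad\mathbb E\|\zeta-\mathbb E\zeta\|^2\le\frac{7\eta^2r^2}N.$$

*Proof.* Define $\zeta$ by the displayed equation. Its components sum to zero by Lemma A.4(a).

Write $H=H_s$. Equation (1) with $a=\pm\pi/2$ gives
$$\mathbb E[\xi\mid s]=\tfrac12\operatorname{Tr}(HA),\qquad A=\mathrm i\sum_l[P_l,G_l].$$
The matrix $A$ is traceless, and $\|A\|_2\le2\|\sum_lP_lG_l\|_2\le2$ by orthogonality of the $P_l$.

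For any matrix $B$, contracting $\mathbb E[H\otimes H]=\mathcal T+\mathcal E(\theta)$ with $B$ in two ways yields
$$\mathbb E[H\operatorname{Tr}(HB)]=\frac{NB-\operatorname{Tr}(B)I}{N^2-1}+B',\qquad\mathbb E[HBH]=\frac{N\operatorname{Tr}(B)I-B}{N^2-1}+B''.\tag{15}$$
By Cauchy–Schwarz on the entries, both $B'$ and $B''$ have Frobenius norm at most $\chi\|B\|_2$.

Apply (1) with $a=-\eta\xi$. The main terms of (15) give the mean increment
$$-\tau\,\mathrm i[A,P_j]-\frac{N^2\sin^2(\eta/2)}{N^2-1}\Big(P_j-\frac Ik\Big).$$
The coefficient of $P_j-I/k$ is $-2\tau\lambda k$. Expanding the commutator gives
$$\mathrm i[A,P_j]=P_jG_j+G_jP_j-\sum_l(P_jG_lP_l+P_lG_lP_j)=\mathcal K_P(G)_j.$$
Because $G_l=\Pi G_l\Pi$, the compression of this matrix is exactly $\mathcal K_X(G)_j$.

The error terms of (15) account for $\mathbb E\zeta$. Using $\sum_j\|[A',P_j]\|_2^2\le4\|A'\|_2^2$ and $\sum_j\|P_j\|_2^2=N$, we find
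$$\|\mathbb E\zeta\|\le\frac\eta4\cdot2\cdot2\chi+\frac{\eta^2}4\chi\sqrt N\le2\eta\chi.$$

For the variance, let $\tilde\Pi=\sum_jP_j\Pi P_j$. This matrix is positive semidefinite, with trace at most $r$ and Frobenius norm at most $\sqrt r$. By (15),
$$\sum_j\mathbb E\|\Pi[H,P_j]\Pi\|_2^2\le4\,\mathbb E\operatorname{Tr}(\Pi H\tilde\Pi H)\le4\Big(\frac{Nr^2}{N^2-1}+\chi r\Big)\le\frac{12r^2}N.$$
The matrices $\Pi HP_jH\Pi$ form a POVM on $\mathcal V$, so their squared Frobenius norms sum to at most $r$. The remaining terms of (1) are deterministic. The variance is therefore at most
$$2\cdot\frac{\eta^2}4\cdot\frac{12r^2}N+2\cdot\frac{\eta^4}{16}\,r\le\frac{7\eta^2r^2}N.\qquad∎$$

### A.4 Proof of Theorem 2.1

All POVMs in this subsection act on $\mathcal V$. Let $X^*$ be the minimizer of $F$ on that space, and set
$$e_*=\frac{\lambda^2\epsilon}{72},\qquad w=\frac{e_*}{40\beta},\qquad\alpha=\frac\lambda{12},\qquad\Lambda=\beta+\frac{144}\lambda.$$
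For sufficiently large $C$, conditions (6) and (14) imply
$$9\tau\le\lambda/2,\qquad64\Lambda\tau\le\alpha,\qquad4\beta/\sqrt\nu\le e_*/2.\tag{16}$$
The last inequality is not needed when $G=\nabla\hat L(X)$ exactly. Superscripts $t$ denote training steps.

**Step 1: The accumulated fluctuations are small.** By Lemma A.5, the depth assumption, and Markov's inequality, $\kappa\le16/(\epsilon N^4)$ with probability at least $1-\epsilon/2$. Condition on such an initialization. Equations (7) and (14) give
$$T\eta\le\frac{102N\Gamma}{\lambda^2},\qquad T\eta^2\le\frac{204k\Gamma}\lambda.$$
Throughout training, $\|\theta-\theta^0\|_1\le T\eta$. Lemma A.6 therefore applies at every step with
$$\chi=\kappa(1+2T\eta)=O\Big(\frac\Gamma{\lambda^2\epsilon N^3}\Big)\le\frac1N.$$

Split $\Sigma^t=\sum_{u<t}\zeta^u$ into a martingale and a sum of conditional means. For large $C$, the latter has norm at most
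$$2T\eta\chi=O\Big(\frac{\Gamma^2}{\lambda^4\epsilon N^2}\Big)\le\frac w2.$$
By Lemma A.1, the martingale exceeds $w/2$ at some time $t\le T$ with probability at most
$$\frac{28\,T\eta^2r^2}{Nw^2}=O\Big(\frac{k\beta^2r^2\Gamma}{N\lambda^5\epsilon^2}\Big)\le\frac\epsilon2.$$
Thus $\max_{t\le T}\|\Sigma^t\|\le w$ with overall probability at least $1-\epsilon$. The rest of the proof is deterministic on this event.

**Step 2: Removing the fluctuations.** Let $c=1-2\tau\lambda k\in[0,1]$. Define $Z^0=0$ and $Z^{t+1}=cZ^t+\zeta^t$. Summation by parts gives
$$Z^t=\Sigma^t-(1-c)\sum_{u=1}^{t-1}c^{\,t-1-u}\,\Sigma^u,$$
so $\|Z^t\|\le2w$. The tuple $Y^t=X^t-Z^t$ sums to $I$ and satisfies
$$Y_j^{t+1}=Y_j^t-\tau\big[\mathcal K_{X^t}(G^t)_j+2\lambda(kY_j^t-I)\big].$$
Whenever $Y^t$ is a POVM, we may rewrite this as
$$Y_j^{t+1}=Y_j^t-\tau\big[\mathcal K_{Y^t}(\nabla\hat L(Y^t))_j+2\lambda(kY_j^t-I)\big]+\tau e_j^t.\tag{17}$$
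By Lemma A.4, (13), and (16), the error satisfies $\sum_je_j^t=0$ and
$$\|e^t\|\le(4\beta+6)\|Z^t\|+4\beta/\sqrt\nu\le e_*.$$

**Step 3: The iterates move away from the boundary.** Initially $Y^0=X^0$ is a POVM. Suppose that $Y^t$ is a POVM, and let $x_t\ge0$ be the smallest eigenvalue among its components. Take $J_j$ from Lemma A.4(c), applied to $Y^t$ and $\nabla\hat L(Y^t)$. Put $\tilde J_j=J_j+\lambda kI$, so that $\|\tilde J_j\|_\sigma\le3$. Equation (17) becomes
$$Y_j^{t+1}=(I-\tau\tilde J_j)^\dagger Y_j^t(I-\tau\tilde J_j)-\tau^2\tilde J_j^\dagger Y_j^t\tilde J_j+2\tau\lambda I+\tau e_j^t.$$
Using (16) and $e_*\le\lambda/2$, we get
$$x_{t+1}\ge(1-3\tau)^2x_t-9\tau^2+2\tau\lambda-\tau e_*\ge(1-6\tau)x_t+\tau\lambda.$$
By induction, every $Y^t$ is a POVM and $x_t\ge\frac\lambda6\big(1-(1-6\tau)^t\big)$. Hence $Y_j^t\succeq\alpha I$ for all $t\ge t_0:=\lceil1/(6\tau)\rceil$, and $\tau t_0\le1$.

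**Step 4: Descent.** On the convex set of POVMs with all components at least $\alpha I$, the gradient of $F$ is Lipschitz with constant $\beta+\lambda/\alpha^2=\Lambda$. For $t\ge t_0$, let $g$ be the projection of $\nabla F(Y^t)$ onto tuples that sum to zero. By identity (4) and Lemma A.4(a), equation (17) reads
$$Y^{t+1}=Y^t-\tau\mathcal K_{Y^t}(g)+\tau e^t.$$
Lemma A.4(a) and (b) give
$$\begin{aligned}
F(Y^{t+1})-F(Y^t)&\le-\tau\alpha\|g\|^2+\tau e_*\|g\|+\Lambda\tau^2\big(16\|g\|^2+e_*^2\big)\\
&\le-\frac{\tau\alpha}2\|g\|^2+\frac{2\tau e_*^2}\alpha.
\end{aligned}$$
The second line uses $e_*\|g\|\le\alpha\|g\|^2/4+e_*^2/\alpha$ and (16). By (12), the gap $f_t=F(Y^t)-F(X^*)$ satisfies
$$f_{t+1}\le(1-\tau\alpha\lambda)f_t+2\tau e_*^2/\alpha.$$

The loss varies by at most $\sqrt2$ on the simplex, and $\Omega(X^*)\ge0$. Therefore
$$f_{t_0}\le\sqrt2+\lambda kr\ln\frac1{k\alpha}\le14r.$$
Iterating and applying (12) once more yields
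$$\|Y^T-X^*\|^2\le\frac{28r}\lambda\,e^{-\lambda^2(\tau T-1)/12}+\frac{576\,e_*^2}{\lambda^4}.$$
The second term equals $\epsilon^2/9$. By (7) and (14), $\tau T-1\ge24\Gamma/\lambda^2$, so the first term is at most $28r\lambda^{-1}e^{-2\Gamma}\le\epsilon^2/9$. Consequently,
$$\|X^T-X^*\|\le\frac{\sqrt2}3\epsilon+2w\le\epsilon.$$
Lemma A.3 identifies $X^*$ with the compression of $X^S$, which completes the proof. ∎

### A.5 Derivation of the Margin Bounds

For $z=(\rho,y)$, write $\mu(X,z)=\mathcal M(h_X(\rho),y)$ and $u(X,z)=\|\nabla\ell(h_X(\rho),y)\|_2$. The following is the standard stability estimate for strongly convex objectives (Bousquet and Elisseeff, 2002; Zhang, 2003).

**Lemma A.7.** *If $S'$ is obtained from $S$ by replacing $z$ with $z'$, then*
$$\|X^S-X^{S'}\|\le\frac{u(X^S,z)+u(X^{S'},z')}{\lambda m}\le\frac2{\lambda m}.$$

*Proof.* Deleting the term for the differing example from either objective leaves the same $\lambda$-strongly convex function. By optimality, its projected gradient has norm at most $u(X^S,z)/m$ at $X^S$, and at most $u(X^{S'},z')/m$ at $X^{S'}$. Apply (12). ∎

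Below, $z$ is a uniformly chosen training example, $z'$ is a fresh example, and $S'$ is the resulting modified sample. The pairs $(X^{S'},z')$ and $(X^S,z)$ have the same distribution.

Conditionally on $(S,z')$, apply Theorem 2.1 to the span of these $m+1$ states. With probability at least $1-\epsilon$, the outputs of $h_T$ and $h_{X^S}$ on all of them differ by at most $\epsilon$, and their margins differ by at most $\sqrt2\epsilon$.

**Proof of Theorem 3.1.** Lemma A.7 gives $|\mu(X^S,z')-\mu(X^{S'},z')|\le2\sqrt2/(\lambda m)$. Hence
$$\begin{aligned}
\mathbb E\,R_\gamma(h_T)&\le\Pr\big[\mu(X^S,z')\le\gamma+\sqrt2\epsilon\big]+\epsilon\\
&\le\Pr\Big[\mu(X^S,z)\le\gamma+\sqrt2\epsilon+\frac{2\sqrt2}{\lambda m}\Big]+\epsilon\\
&\le\mathbb E\,\hat R_{\gamma+\gamma_0}(h_T)+2\epsilon.
\end{aligned}$$
Exchanging the roles of the training and test margins proves the other inequality. ∎

**Proof of Corollary 3.1.1.** Let $\phi$ equal $1$ below $\gamma/3$, equal $0$ above $2\gamma/3$, and be linear in between. By Lemma A.7, Lemma A.2 applies to the loss $\phi(\mu(X^S,\cdot))$ with $a=9/(\gamma\lambda m)$.

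Since $\sqrt2\epsilon\le\gamma/3$, its empirical mean is at most $\hat R_\gamma(h_T)$, except with probability $\epsilon\le\delta$. The test mass on which $h_T$ and $h_{X^S}$ differ by more than $\epsilon$ has expectation at most $\epsilon$. By Markov's inequality, this mass is at most $\epsilon/\delta\le m^{-1/2}$, except with probability $\delta$. Every other test error has $\phi=1$. A union bound over the three exceptional events proves (9). ∎

**Proof of Theorem 3.2.** We adapt the duality-gap estimate for barrier methods so that it depends on $d$ instead of $N$. Write $X=X^S$. Convexity and first-order optimality give
$$\hat L(X)-\hat L(M)\le\langle\nabla\hat L(X),X-M\rangle=\lambda\Big(kN-\sum_j\operatorname{Tr}(X_j^{-1}M_j)\Big).$$
The scalar inequality $x^{-1}\ge2k-k^2x$ implies $\sum_jX_j^{-1}\succeq k^2I$. Since $M_j\succeq Q/k$, the last sum is at least $k(N-d)$. Therefore
$$\hat L(X^S)\le\hat L(M)+\lambda kd.\tag{18}$$

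For (a), Lemma A.7 gives $\mathbb E\,L(h_{X^S})\le\mathbb E\,\hat L(X^S)+2/(\lambda m)$. Replacing $h_{X^S}$ by $h_T$ costs at most $\epsilon+\sqrt2\epsilon\le3\epsilon$. Combine these bounds with the expectation of (18).

For (b), the set $\mathcal C_y$ is nonempty, closed, and convex. The loss is therefore convex, with a $\frac12$-Lipschitz gradient of norm $\frac12\operatorname{dist}(v,\mathcal C_y)\le1$. Write $\operatorname{dist}(X,z)=\operatorname{dist}(h_X(\rho),\mathcal C_y)$. Since $\hat L(M)=0$, equation (18) gives
$$\mathbb E\operatorname{dist}(X^S,z)^2\le4kd/m.$$
With $\lambda m=1$, Lemma A.7 implies
$$\operatorname{dist}(X^S,z')\le\tfrac32\operatorname{dist}(X^{S'},z')+\tfrac12\operatorname{dist}(X^S,z).$$
Minkowski's inequality then gives $\mathbb E\operatorname{dist}(X^S,z')^2\le16kd/m$.

Outside an event of probability $\epsilon$, an error of $h_T$ on $z'$ forces $\mu(X^S,z')\le\sqrt2\epsilon\le\gamma/2$. This in turn forces $\operatorname{dist}(X^S,z')\ge\gamma/(2\sqrt2)$. Markov's inequality completes the proof. ∎

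### A.6 The Smoothed Helstrom Measurement

**Proof of Theorem 4.1.** With $X_\pm=(I\pm O)/2$, the objective becomes
$$F=\tfrac12-\tfrac12\operatorname{Tr}(O\Delta)-\lambda\ln\det(I-O^2).$$
Its stationarity equation is $O(I-O^2)^{-1}=\Delta/(4\lambda)$. On an eigenvector of $\Delta$ with eigenvalue $x$, this equation is solved by
$$\frac{x}{2\lambda+\sqrt{x^2+4\lambda^2}}\in(-1,1).$$
Strict convexity shows that the resulting operator is the minimizer, proving (10). Multiplying by $\Delta$ and taking the trace gives $\operatorname{Tr}(O\Delta)=D_\lambda(\Delta)$.

The statement about the training margin mean follows from Theorem 2.1. By Lemma A.7, the expected training and test margins of $X^S$ differ by at most $2\sqrt2/(\lambda m)$. Since margins lie in $[-1,1]$, passing to $h_T$ changes the expected test margin by at most $\sqrt2\epsilon+2\epsilon\le4\epsilon$. ∎

**Proof of Corollary 4.1.1.** By (6), the training states are distinct except with probability at most $m^2/N\le\epsilon$. Each is then an eigenvector of $\Delta$ with eigenvalue $y_i/m$. By (10), its margin under $X^S$ is
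$$\frac1{2\lambda m+\sqrt{1+4\lambda^2m^2}}\ge\frac1{1+4\lambda m}.$$
Theorem 2.1 transfers this to $h_T$ with a loss of at most $2\epsilon$, except with probability $\epsilon$. The test label is independent of the test state and of the trained network, so $R(h_T)\ge1/2$. ∎
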